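# One Shared Basis for Every Quantile: Near-Optimal Escaped Mass in Block Low-Rank Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-diagonal Adagrad becomes affordable when its $m$ blocks share one low-rank basis. Each block then needs an isotropic correction, its escaped mass, which enters the regret. The known unconditional bound on this mass grows with the total gradient energy, even when a good shared basis exists. We give a deterministic online rule whose basis has rank $\tilde O(p)$ and competes with all rank-$p$ bases at all quantiles at once. Above a chosen floor, the $j$-th largest escaped mass is at most $O(\log m)$ times the $\lceil j/2\rceil$-th largest energy left outside any rank-$p$ basis, for every $j$. The same run is nearly optimal for every nondecreasing concave cost. A randomized variant replaces the energy by the spectral norm, a lower bound even for offline methods, at a polylogarithmic loss. These results give a regret bound in which the reference basis is optimized separately for each comparator. We also show that a logarithmic increase in rank is necessary.

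## 1 Introduction

Full-matrix Adagrad [2] preconditions with the second-moment matrix of the gradients, which is too large to store. Keeping only $m$ diagonal blocks $H^{(i)}$ of size $b\times b$ still costs $mb^2$ numbers. Yen, Duvvuri, Dhillon and Hsieh [1] reduce this to $O(bk+mk^2)$ by approximating block $i$ with $BR^{(i)}B^\top+\rho^{(i)}I$, where $B\in\mathbb R^{b\times k}$ is common to all blocks. On a domain of diameter $D$, their main theorems give, up to constants and lower-order terms,

$$\mathrm{Regret}_T\lesssim D\sum_i\mathrm{Tr}\big((H_T^{(i)})^{1/2}\big)+Db\sum_i(\rho_T^{(i)})^{1/2},\qquad \sum_i(\rho_T^{(i)})^{1/2}\lesssim m^{3/4}\Big(\sum_i\mathrm{Tr}\,H_T^{(i)}\Big)^{1/2}.\tag{1}$$

The bound on the escaped masses $\rho^{(i)}$ does not improve when the blocks share a subspace. Their refinement in terms of lower eigenvalues depends on a run-dependent quality indicator, which can be zero.

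Yang et al. [5, 6] later used dual averaging to remove the dimension factor from the regret of sketched Adagrad. Their methods rely on frequent directions (FD) [3]. Applied to each block, FD needs $mbk$ memory. Applied to $\sum_iH^{(i)}$, it gives one correction for all blocks, so a few poorly approximated blocks penalize the rest.

We show that one shared basis can control the whole sorted vector of escaped masses. No objective has to be fixed in advance: the maximum, the median and the sum in (1) are all near-optimal in the same run. The main idea is to weight each residual by the inverse of its block's escaped mass times that block's rank among all blocks. A determinant argument then controls all scales together.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_j(H)$ is the $j$-th largest eigenvalue. For numbers indexed by blocks, $x_{[j]}$ is the $j$-th largest; in particular, $\|u\|_{[j]}$ is the $j$-th largest block norm of $u$. A rank-$p$ basis is a matrix $V\in\mathbb R^{b\times p}$ with orthonormal columns, and $P_V^\perp=I-VV^\top$. The notation $\tilde O$ hides logarithmic factors.

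## 2 Proposed Method

We work in online convex optimization over a closed convex set $\mathcal K\subseteq\mathbb R^{mb}$ containing $0$. In round $t\le T$ the learner plays $\theta_t$ and receives a subgradient $g_t$ of a convex loss $f_t$. Its blocks satisfy $\|g_t^{(i)}\|\le G_i\le G$. The losses may depend on all earlier iterates and preconditioners. Write

$$H_t^{(i)}=\sum_{s\le t}g_s^{(i)}(g_s^{(i)})^\top,\qquad \mathrm{Regret}_T(u)=\sum_{t\le T}\big(f_t(\theta_t)-f_t(u)\big).$$

Fix $\kappa\in(0,1]$ and $\eta>0$. We use dual averaging, as in [2, 5]:

$$\hat H_t^{(i)}=(1+\kappa)B_tR_t^{(i)}B_t^\top+(1+\kappa^{-1})\rho_t^{(i)}I,\qquad A_t^{(i)}=(\hat H_t^{(i)})^{1/2}+G_iI,$$

$$\theta_{t+1}=\arg\min_{\theta\in\mathcal K}\ \sum_{s\le t}g_s^\top\theta+\frac1{2\eta}\sum_i(\theta^{(i)})^\top A_t^{(i)}\theta^{(i)}.\tag{2}$$

Call a run *valid* if each $\hat H_t^{(i)}$ is nondecreasing in $t$ and, for all $i$ and $t$,

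$$H_t^{(i)}\preceq\hat H_t^{(i)}\preceq(1+\kappa)^2H_t^{(i)}+(6/\kappa)\rho_t^{(i)}I.\tag{3}$$

### 2.1 Escaped Mass of a Shared Basis

We measure what a basis $V$ misses in block $i$ in two ways:

$$\tau_t^{(i)}(V)=\mathrm{Tr}(P_V^\perp H_t^{(i)}P_V^\perp),\qquad \lambda_t^{(i)}(V)=\|P_V^\perp H_t^{(i)}P_V^\perp\|.$$

The second is a lower bound for any method that uses $V$, since $H_t^{(i)}\preceq VRV^\top+\rho I$ with $\rho\ge0$ implies $\rho\ge\lambda_t^{(i)}(V)$. We omit $t$ when it is clear.

Fix a floor $\epsilon>0$, and let $\nu$ stand for $\tau$ or $\lambda$. We say that $\rho$ is *$\Lambda$-competitive with $\nu$* if

$$\rho_{[j]}\le\Lambda\max\{\epsilon,\nu_{[\lceil j/2\rceil]}(V)\}\quad\text{for all }j\le m\text{ and all rank-}p\text{ bases }V.\tag{4}$$

Equivalently, for all $V$ and all $s\ge\epsilon$,

$$\#\{i:\rho^{(i)}>\Lambda s\}\le2\,\#\{i:\nu^{(i)}(V)>s\}.\tag{5}$$

The basis $V$ is chosen in hindsight and may differ from one quantile to the next.

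### 2.2 Building the Shared Basis by Weighted Votes

Given $p$, $\epsilon$ and an accuracy $\beta\in(0,1/32]$, let $h$ be the least positive integer with $m(16\beta)^h<1$. Thus $h\le1+\log_2m$. Set

$$a=\frac1{4h},\quad\gamma=\frac{a\epsilon}{TG^2},\quad L=1+\ln(1+1/\gamma),\quad\omega=\frac{pL}\beta,\quad k=\lceil4\omega L(1+\ln m)\rceil.$$

**How much influence should a block have?** Block $i$ keeps a scalar *meter* $\mu^{(i)}$, initially $\epsilon$. Put $\zeta_\ell=\epsilon(1+a)^\ell$. The block is at *level* $\ell$ while $\zeta_\ell\le\mu^{(i)}<\zeta_{\ell+1}$. If it was the $n$-th block to reach this level, its *price* is

$$c=\frac{\omega}{n\zeta_\ell}.$$

The blocks reach level $0$ in index order.

**How is the basis updated?** The basis $B$ starts empty and only gains columns. Let $\Pi=I-BB^\top$. A matrix $Z$, initially zero and stored in factored form, collects residuals.

A vector $v$ is *admissible* for block $i$ at level $\ell$ if $c\|\Pi v\|^2\le1/4$ and $\mu^{(i)}+\|\Pi v\|^2\le\zeta_{\ell+1}$. A *vote* with such a vector has *weight* $c\|\Pi v\|^2$ and performs

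$$Z\leftarrow Z+c\,\Pi vv^\top\Pi,\qquad\mu^{(i)}\leftarrow\mu^{(i)}+\|\Pi v\|^2.$$

As soon as the votes since the previous cleanup number $k$ or have total weight at least $1/4$, we perform a *cleanup*:

1. Append to $B$ orthonormal eigenvectors of $Z$ for all eigenvalues above $1/2$, and delete these components from $Z$. Pad each $R^{(i)}$ with zeros.
2. Replace $Z$ by the positive part of $Z-\sigma_{k+1}(Z)I$, where $\sigma_{k+1}=0$ if $k\ge b$.

The first step follows online PCA [7, 8], and the second is the FD step [3].

---

**Algorithm 1** Deterministic shared-basis Adagrad

In each round, process the blocks in order. For block $i$, set $g=g_t^{(i)}$ and $\pi=1$. While $\pi>0$:

1. Take the largest $\alpha\le\pi$ for which $v=\sqrt\alpha\,g$ is admissible.
2. Add $(B^\top v)(B^\top v)^\top$ to $R^{(i)}$, then vote with $v$, and set $\pi\leftarrow\pi-\alpha$.

Apply (2) with $\rho^{(i)}=\min\{\mu^{(i)},\frac3{2\omega}\sum_j\mu^{(j)}\}$.

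---

The preconditioner occupies $O(bk+mk^2)$ numbers. For $k\le b$ and $T\ge k^2$, maintaining and factoring it takes $O(mbk+mk^3)$ amortized operations per round (Appendix 5.2).

**Replacing the trace by the spectral norm.** The second algorithm lets a block vote only for directions in which its residuals are large. For a failure probability $\delta\in(0,1)$, set

$$J=\lceil\log_2(4mkT\sqrt b/\delta)\rceil,\qquad E=1+\lceil\log_2T\rceil,\qquad\Gamma=(44JE)^2.$$

The $n$-th block to reach level $\ell$ sets its threshold to $\vartheta=a\zeta_\ell$ and creates $q=\lceil4\omega a/n\rceil$ *probes*. Each probe draws a private, independent, uniform unit vector $\xi\in\mathbb R^b$. It receives residuals $r_1,r_2,\dots$ and computes

$$y_s^0=r_s^\top\xi,\qquad y_s^{j+1}=r_s^\top\sum_{s'\le s}y_{s'}^jr_{s'}.$$

For each $0\le j<J$ and each dyadic interval $\mathcal I$ of indices that has just ended, it tests whether

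$$\Big\|\Pi\sum_{s\in\mathcal I}y_s^jr_s\Big\|^2\le\vartheta\sum_{s\in\mathcal I}(y_s^j)^2,\tag{6}$$

using the current $\Pi$.

A *witness* for block $i$ is a vector $w=\sum_{s\le t}\alpha_sg_s^{(i)}$ with $\sum_s\alpha_s^2=1$ and $\|\Pi w\|^2>\vartheta$. A failed test yields $\Pi w$ for a witness $w$, because $\Pi$ maps an earlier residual and its gradient to the same vector.

To *spend* a probe on $w$, we discard the probe and vote with the multiple $v$ of $w$ for which $\|\Pi v\|^2=\vartheta/q$. This vote is admissible and requires only $\Pi w$. Spending the last probe moves the block exactly to the next level.

---

**Algorithm 2** Randomized shared-basis Adagrad

In each round, process the blocks in order. For block $i$, set $g=g_t^{(i)}$.

1. While $\|\Pi g\|^2$ exceeds the block's current threshold, spend its lowest-numbered probe on $g$.
2. Add $(B^\top g)(B^\top g)^\top$ to $R^{(i)}$. Give $r=\Pi g$ to all current probes of the block.
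3. For each of these probes in turn, run its tests. At its first failed test, spend it on the resulting witness.

Apply (2) with $\rho^{(i)}=\Gamma\zeta_{\ell+1}$, where $\ell$ is the level of block $i$.

---

The probes occupy a further $O((m+k)bJE)$ numbers (Appendix 5.4).

### 2.3 Regret Bound Analysis

We first bound the regret in terms of the escaped masses, by the standard dual-averaging argument. All proofs are in the Appendix.

**Theorem 1** *In a valid run, every $u\in\mathcal K$ satisfies*

$$\mathrm{Regret}_T(u)\le\mathcal A(u)+\frac{\sqrt{6/\kappa}}{2\eta}\sum_i(\rho_T^{(i)})^{1/2}\|u^{(i)}\|^2,$$

*where*

$$\mathcal A(u)=\sum_i\Big[\eta\,\mathrm{Tr}\big((H_T^{(i)})^{1/2}\big)+\frac{(1+\kappa)(u^{(i)})^\top(H_T^{(i)})^{1/2}u^{(i)}+G_i\|u^{(i)}\|^2}{2\eta}\Big].$$

At $\kappa=0$, $\mathcal A(u)$ is the bound of exact block-diagonal Adagrad. The next two theorems bound the remaining term and are our main results.

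**Theorem 2** *Every run of Algorithm 1 is valid, uses at most $k$ basis vectors, and has $\rho_t^{(i)}\le\epsilon+\mathrm{Tr}\,H_t^{(i)}$. After every round, the following hold for all rank-$p$ bases $V$.*

*(a) $\rho$ is $5h$-competitive with $\tau$.*

*(b) For every nondecreasing concave $\phi:[0,\infty)\to[0,\infty)$,*

$$\sum_i\phi(\rho^{(i)})\le\frac1{1-\beta}\sum_i\phi\big(\tau^{(i)}(V)+2\epsilon\big).$$

*(c) $\max_i\rho^{(i)}\le\frac2\omega\sum_i\big(\tau^{(i)}(V)+2\epsilon\big)$.*

With $\phi(x)=\sqrt x$, part (b) bounds the sum in (1) by what the best shared basis misses. Even without shared structure, Cauchy–Schwarz gives $m^{1/2}$ in place of $m^{3/4}$.

**Theorem 3** *Algorithm 2 uses at most $k$ basis vectors, and after every round $\rho$ is $27h\Gamma$-competitive with $\lambda$. The run is valid with probability at least $1-\delta$.*

**Corollary 1** *Let $(\Lambda,\nu)=(5h,\tau)$ for Algorithm 1 and $(\Lambda,\nu)=(27h\Gamma,\lambda)$ for Algorithm 2. In a valid run, simultaneously for all $u\in\mathcal K$,*

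$$\mathrm{Regret}_T(u)\le\mathcal A(u)+\frac{\sqrt{6\Lambda/\kappa}}\eta\min_V\sum_{j=1}^m\|u\|_{[j]}^2\max\{\epsilon,\nu_{[j]}(V)\}^{1/2}.$$

*If $\mathcal K$ has diameter $D$ and $\eta=D/\sqrt2$, then also*

$$\mathrm{Regret}_T(u)\le\sqrt2\Big(1+\frac\kappa2\Big)D\sum_i\mathrm{Tr}\big((H_T^{(i)})^{1/2}\big)+\frac{DG}{\sqrt2}+D\sqrt{\frac{3\Lambda}\kappa\max\Big\{\epsilon,\min_V\max_i\nu^{(i)}(V)\Big\}}.$$

Two of the logarithmic losses cannot be removed. The first concerns the rank and applies even offline.

**Proposition 1** *Let $m\ge9p$, $d=\lfloor\log_9(m/p)\rfloor$, $b\ge pd$ and $\Lambda\ge1$. There is a one-round instance with the following property. If $H^{(i)}\preceq BR^{(i)}B^\top+\rho^{(i)}I$ for all $i$, and $\rho\ge0$ is $\Lambda$-competitive with $\tau$ or $\lambda$, then $B$ has at least $pd/2$ columns.*

The second concerns methods with the one-step property used in the analysis of [1]:

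$$\hat H_t^{(i)}\succeq\hat H_{t-1}^{(i)}+g_t^{(i)}(g_t^{(i)})^\top.\tag{7}$$

**Proposition 2** *Suppose a method maintains $\hat H_t^{(i)}=B_tR_t^{(i)}B_t^\top+\rho_t^{(i)}I$ satisfying (7), with $R_t^{(i)}\succeq0$, $\rho_t^{(i)}\ge0$ and at most $k$ columns in $B_t$. Let $d=\min\{p,\lfloor\log_{2k}m\rfloor\}$ and $b\ge\max\{p,2kd\}$. An adaptive adversary can force $\max_i\rho^{(i)}\ge d/2$ while $\min_V\max_i\tau^{(i)}(V)\le1$.*

Algorithm 1 with $\rho=\mu$ satisfies both (7) and Theorem 2(a). If $1/\beta\ge k^{\Omega(1)}$, then $h=O(1+\log m/\log k)$. In that regime, for constant $\kappa$ and $p\ge\log_{2k}m\ge1$, its competitive factor is optimal in this class up to a constant.

### 2.4 Comparison with Other Methods

Table 1: Guarantees on the escaped mass, omitting constants and the floor $\epsilon$. In the last two rows $k=\tilde O(p)$.

| Method | Preconditioner memory | Guarantee |
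|---|---|---|
| Shared basis [1] | $bk+mk^2$ | second bound in (1) |
| FD in each block [4, 5] | $mbk$ | $\rho^{(i)}\le\sum_{j>p}\sigma_j(H^{(i)})/(k-p)$ |
| FD on $\sum_iH^{(i)}$ [4, 6] | $bk$ | one common $\rho\le\min_V\sum_i\tau^{(i)}(V)/(k-p)$ |
| Algorithm 1 | $bk+mk^2$ | $\rho_{[j]}\le h\min_V\tau_{[\lceil j/2\rceil]}(V)$ for all $j$ |
| Algorithm 2 | $\tilde O(mb+bk+mk^2)$ | $\rho_{[j]}\le h\Gamma\min_V\lambda_{[\lceil j/2\rceil]}(V)$ for all $j$ |

By Theorem 2(c), Algorithm 1 also retains the guarantee in the third row, up to logarithmic factors in the rank.

The difference can be polynomial. Let $m\ge4k$, $b\ge k+p$, $\alpha=1/(2m)$ and $\epsilon=\alpha^2$, and let $p$ divide $T$. Each of $k$ *large* blocks repeatedly receives its own coordinate vector. The other, *small*, blocks all cycle through $p$ further coordinate vectors, scaled by $\alpha$. Let $V$ consist of these $p$ vectors.

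Every small block has escaped mass $\Omega(\alpha^2T/p)$ under each of the following (Appendix 5.7):

- the algorithm of [1] with rank $k$ and exact SVD;
- any rank-$k$ sketch of $\sum_iH^{(i)}$ with a common correction;
- separate sketches of rank below $p$;
- the rank-$k$ basis that minimizes $\sum_i\tau^{(i)}(\cdot)^{1/2}$ in hindsight.

Algorithm 1 has $\rho^{(i)}\le5h\alpha^2$ on all but $2k$ blocks.

To see the effect on the regret bound, take $G_i=\alpha$ on the small blocks. Let $u^{(i)}$ be a unit vector orthogonal to $V$ on those blocks and zero on the others. The coefficient of $1/\eta$ in Theorem 1 is then $O(\alpha(k\sqrt T+m\sqrt h))$ for constant $\kappa$. With any of the four alternatives it would be $\Omega(\alpha m\sqrt{T/p})$.

## 3 Related Work

**Sketched preconditioners.** The shared-basis format is due to Yen et al. [1]. Feinberg et al. [4] analyzed Adagrad with an FD sketch and an isotropic correction. The absence of the factor $b$ in Theorem 1 follows the approach of Yang et al. [5, 6] and is not a contribution of this paper.

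**Online and streaming PCA.** Growing a basis from heavy residual directions goes back to [7, 8]. Bhaskara et al. [9] bound the number of such directions by a volume argument, of which our potential is a weighted relative. Price and Xun [10] obtained spectral guarantees for the top eigenvector of one adversarially ordered stream, using Oja's iteration and a dyadic decomposition. Both inspired our probes, whose analysis also uses a Landau–Kolmogorov inequality [11]. Discarding a probe once it affects the output adapts sketch switching [12].

**Simultaneous approximation.** Kumar and Kleinberg [13] compare sorted cost vectors in fair allocation. Offline bicriteria algorithms for fitting flats to points pay a logarithmic factor in size by repeatedly removing well-fitted points [14]. Multi-criteria PCA [15] finds a common subspace for several covariance matrices, offline and for a prescribed objective.

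## 4 Conclusions

A shared basis built online can compete with every fixed basis of polylogarithmically smaller rank, at every quantile of the escaped mass. The approximation term in the regret is then governed by how well the blocks could have shared a basis in hindsight.

## Limitation

The results concern new update rules, not the original algorithm of [1]. They assume exact arithmetic and known $T$ and gradient bounds. The constants are large, especially for Algorithm 2, and we report no experiments. We do not know whether the factor $L^2$ in the rank is necessary. Separate sketches can be more accurate when the blocks share no structure and $mbk$ memory is available. As with other Adagrad bounds of this form, the worst case over a Euclidean ball does not improve on a scalar step size [16].

## 5 Appendix

### 5.1 Proof of Theorem 1

Let $A_t$ be block diagonal with blocks $A_t^{(i)}$. Let $F_t$ be the objective in (2) and $F_t^*$ its minimum, so $F_0^*=0$. The square root is operator monotone, so $A_t\succeq A_{t-1}$. Strong convexity gives

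$$F_t^*\ge F_{t-1}^*+\min_\theta\Big\{g_t^\top\theta+\frac1{2\eta}(\theta-\theta_t)^\top A_{t-1}(\theta-\theta_t)\Big\}=F_{t-1}^*+g_t^\top\theta_t-\frac\eta2g_t^\top A_{t-1}^{-1}g_t.$$

Summing, and using $F_T^*\le F_T(u)$ and convexity of the losses,

$$\mathrm{Regret}_T(u)\le\frac1{2\eta}u^\top A_Tu+\frac\eta2\sum_tg_t^\top A_{t-1}^{-1}g_t.$$

Now fix a block and drop its index. By (3),

$$A_{t-1}\succeq H_{t-1}^{1/2}+G_iI\succeq(H_{t-1}+G_i^2I)^{1/2}\succeq H_t^{1/2}.$$

Since $g_t$ lies in the range of $H_t$, we have $g_t^\top A_{t-1}^{-1}g_t\le g_t^\top(H_t^{1/2})^\dagger g_t$. Lemma 10 of [2] states that $\sum_tg_t^\top(H_t^{1/2})^\dagger g_t\le2\,\mathrm{Tr}(H_T^{1/2})$. Finally, (3) gives $A_T\preceq(1+\kappa)H_T^{1/2}+(G_i+\sqrt{6\rho_T/\kappa})I$. Sum over the blocks. ∎

### 5.2 Properties of the Votes

The lemmas in this section hold for every run of either algorithm.

**Lemma 1** *The total weight of all votes is at most $k/2$, and $B$ has at most $k$ columns. Writing $r=\Pi v$ at the time of each vote,*

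$$\sum_{\rm votes}c\,rr^\top\preceq\tfrac32I.\tag{8}$$

**Proof.** In Algorithm 1 the meters never exceed $\epsilon+TG^2$. In Algorithm 2 a witness has $\|w\|^2\le TG^2$, so a vote requires $a\zeta_\ell<TG^2$. In both cases votes occur only at levels with $(1+a)^\ell\le1+1/\gamma$. Since $\ln(1+a)\ge a/2$, there are at most $2L/a$ such levels.

The $n$-th block to reach a level casts weight at most $ca\zeta_\ell=\omega a/n$ there. The total weight is therefore at most $2\omega L(1+\ln m)\le k/2$.

Each new column removes trace more than $1/2$ from $Z$. An FD step that subtracts $\Delta I$ removes trace at least $(k+1)\Delta$. Hence there are at most $k$ columns, and $\sum\Delta\le1/2$.

Put $M=\Pi-Z$. We have $Z\preceq\Pi/2$ after a cleanup, and weight at most $1/2$ is added before the next one. So $0\preceq M\preceq\Pi$ at all times. The matrix $M$ starts at $I$ and changes in three ways:

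- A vote subtracts $crr^\top$.
- Appending an eigenvector $x$ with eigenvalue $z\in(1/2,1]$ subtracts $(1-z)xx^\top$.
- An FD step adds at most $\Delta\Pi$. Just before this step $Z\preceq\Pi/2$, so $\Delta\Pi\preceq2\Delta M$.

Thus $0\preceq M\preceq(1+\sum\Delta)I-\sum crr^\top$, which proves (8). ∎

This also gives the cost of Algorithm 1. The matrix $Z$ has rank at most $2k$. Every vote other than the last one for a gradient either completes a level or has weight $1/4$. There are thus $O(mT+mhL+k)$ votes, each costing $O(bk)$. A cleanup costs $O(bk^2)$, and at most $2k$ cleanups are triggered by weight. Factoring the matrices $R^{(i)}$ costs $O(mk^3)$ per round.

For the next two lemmas, fix the end of a round and a rank-$p$ basis $V$. Define the *excess* of a vote by

$$e=\max\big\{0,\ \|r\|^2-\|P_V^\perp v\|^2-\gamma\|v\|^2\big\}.$$

Let $X_\ell$ be the total excess of the votes cast so far at level $\ell$. Let $N_\ell$ be the number of blocks that have reached level $\ell$.

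**Lemma 2** *Summing over the levels reached, $\displaystyle\sum_\ell\frac{X_\ell}{N_\ell\zeta_\ell}\le\beta$.*

**Proof.** Let $W=V^\top MV+\gamma I$ and $\Psi=\ln\det W$. Initially $\Psi=p\ln(1+\gamma)$, and always $\Psi\ge p\ln\gamma$. Appending columns does not increase $\Psi$. The FD steps increase it by at most $\sum p\ln(1+2\Delta)\le p$ in total.

By the matrix determinant lemma, a vote decreases $\Psi$ by at least $c\,r^\top VW^{-1}V^\top r\ge0$, with $W$ evaluated before the vote. Put $z=V^\top v$. Using $M\preceq\Pi$ and $\Pi r=r$,

$$\begin{aligned}r^\top VW^{-1}V^\top r&\ge2r^\top Vz-z^\top Wz\\&\ge2r^\top\Pi Vz-\|\Pi Vz\|^2-\gamma\|z\|^2\\&=\|r\|^2-\|\Pi P_V^\perp v\|^2-\gamma\|z\|^2.\end{aligned}$$

The decrease is therefore at least $ce$. It follows that $\sum ce\le p\ln(1+1/\gamma)+p=\beta\omega$. Every vote at level $\ell$ has $c\ge\omega/(N_\ell\zeta_\ell)$, which gives the claim. ∎

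**Lemma 3** *Let $\mathcal S$ be a set of blocks and let $\ell_0<\dots<\ell_h$ be levels. Suppose that, for $1\le j\le h$, every block outside $\mathcal S$ that has reached level $\ell_j$ has total excess at least $\zeta_{\ell_j-1}/(8h)$ at the levels in $[\ell_{j-1},\ell_j)$. Then $N_{\ell_h}\le2|\mathcal S|$.*

**Proof.** Put $n_j=N_{\ell_j}$ and suppose $n_h>2|\mathcal S|$. Then, for each $j$, at least $n_j/2$ blocks outside $\mathcal S$ have reached level $\ell_j$.

For $\ell\in[\ell_{j-1},\ell_j)$ we have $N_\ell\zeta_\ell\le n_{j-1}\zeta_{\ell_j-1}$. Lemma 2 and the arithmetic–geometric mean inequality give

$$\beta\ge\frac1{16h}\sum_{j=1}^h\frac{n_j}{n_{j-1}}\ge\frac1{16}\Big(\frac{n_h}{n_0}\Big)^{1/h}\ge\frac{m^{-1/h}}{16}.$$

This contradicts $m(16\beta)^h<1$. ∎

The last lemma reduces validity to a bound on the residuals. Consider the vectors $x$ used to update $R^{(i)}$: the pieces $\sqrt\alpha\,g$ in Algorithm 1, or the gradients in Algorithm 2. Split each as $x=z+r$, with $r=\Pi x$ at the time of that update. Let $S^{(i)}=\sum rr^\top$.

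**Lemma 4** *If $S^{(i)}\preceq\rho^{(i)}I$ for all $i$ after every round, the run is valid.*

**Proof.** Drop the block index. We have $H=\sum xx^\top$ and $BRB^\top=\sum zz^\top$. Both $BRB^\top$ and $\rho$ are nondecreasing, so $\hat H$ is too. Summing the inequalities

$$xx^\top\preceq(1+\kappa)zz^\top+(1+\kappa^{-1})rr^\top,\qquad zz^\top\preceq(1+\kappa)xx^\top+(1+\kappa^{-1})rr^\top\tag{9}$$

gives $H\preceq\hat H\preceq(1+\kappa)^2H+(2+\kappa)(1+\kappa^{-1})\rho I$. The last coefficient is at most $6/\kappa$. ∎

### 5.3 Proof of Theorem 2

**Validity.** We have $\mu^{(i)}=\epsilon+\mathrm{Tr}\,S^{(i)}\le\epsilon+\mathrm{Tr}\,H^{(i)}$, so $S^{(i)}\preceq\mu^{(i)}I$.

Every price used so far is at least $\omega/\sum_j\mu^{(j)}$, because $N_\ell\zeta_\ell\le\sum_j\mu^{(j)}$. Hence (8) gives $S^{(i)}\preceq\frac3{2\omega}\sum_j\mu^{(j)}I$, and Lemma 4 applies.

For the variant with $\rho=\mu$, the first inequality in (9) also gives (7).

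**Part (a).** Fix $V$ and $s\ge\epsilon$, and let $\mathcal S=\{i:\tau^{(i)}(V)>s\}$. Summing over the votes of block $i$,

$$\sum(\|r\|^2-e)\le\tau^{(i)}(V)+\gamma TG^2\le\tau^{(i)}(V)+\epsilon,\tag{10}$$

and every summand is nonnegative.

For $0\le j\le h$, let $\ell_j$ be the first level with $\zeta_{\ell_j}\ge4js$. Since $\zeta_0\le s$ and $a=1/(4h)$, we have $\zeta_{\ell_j}\le(4j+1)s$. A block that has reached level $\ell_j$ has therefore raised its meter by at least $3s$ at the levels in $[\ell_{j-1},\ell_j)$.

If the block is outside $\mathcal S$, then (10) shows that its excess at these levels is at least $s\ge\zeta_{\ell_j-1}/(8h)$. By Lemma 3, all but $2|\mathcal S|$ blocks satisfy $\rho^{(i)}\le\mu^{(i)}<\zeta_{\ell_h}\le5hs$. This is (5).

**Part (b).** Put $\Phi=\sum_i\phi(\mu^{(i)})$. A vote moves a meter across an interval $[x,x+\|r\|^2]$. Split this interval into $[x,x+e]$ and a remainder.

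By (10), the remainders of block $i$ have total length at most $\tau^{(i)}(V)+\epsilon$. Shift them left until they form one interval starting at $\epsilon$. By concavity, this does not decrease the increments of $\phi$. Their total increment is thus at most $\phi(\tau^{(i)}(V)+2\epsilon)-\phi(\epsilon)$.

Since $\phi(x)/x$ is nonincreasing and $N_\ell\phi(\zeta_\ell)\le\Phi$, a vote at level $\ell$ satisfies

$$\phi(x+e)-\phi(x)\le e\,\frac{\phi(\zeta_\ell)}{\zeta_\ell}\le\frac{e\,\Phi}{N_\ell\zeta_\ell}.$$

Lemma 2 now gives $\Phi\le\sum_i\phi(\tau^{(i)}(V)+2\epsilon)+\beta\Phi$. Part (b) follows because $\rho^{(i)}\le\mu^{(i)}$.

**Part (c).** Apply the bound on $\Phi$ with $\phi(x)=x$, and use $\frac3{2(1-\beta)}\le2$. ∎

### 5.4 Proof of Theorem 3

We need a form of the Landau–Kolmogorov inequality for contraction semigroups [11]. We include a proof to fix the constant.

**Lemma 5** *Let $C+C^\top\succeq0$, $J\ge2$ and $\chi>0$. If $\|C^Jx\|\le\chi^J\|x\|$, then $\|Cx\|\le11J\chi\|x\|$.*

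**Proof.** Let $\|x\|=1$. For a unit vector $z$, put $f(s)=z^\top\exp(-sC)x$. Since $\|\exp(-sC)\|\le1$ for $s\ge0$, we have $|f|\le1$ and $|f^{(J)}|\le\chi^J$ there.

Let $s_0=J/(2.75\chi)$, so that $(s_0\chi)^J\le J!$. The Taylor polynomial $P$ of $f$ at $0$ of degree $J-1$ then satisfies $|P|\le2$ on $[0,s_0]$. Markov's polynomial inequality gives

$$|z^\top Cx|=|P'(0)|\le\frac{2J^2}{s_0}\max_{[0,s_0]}|P|\le11J\chi.\qquad∎$$

**Lemma 6** *Suppose a probe has received $r_1,\dots,r_N$ and passed all tests on intervals ending before $N$. Let $F$ have rows $r_s^\top$, and let $C$ be the lower triangular part of $FF^\top$, including the diagonal. If*

$$\|C^JF\xi\|\ge2^{-J}\|C^JF\|,\tag{11}$$

*then $\|F\|^2\le\Gamma\vartheta$.*

**Proof.** Let $\sigma=\|F\|^2$, which we may assume positive. The probe's sequences are $y^j=C^jF\xi$. By step 1 of Algorithm 2, the diagonal entries of $C$ are at most $\min\{\sigma,\vartheta\}\le\sqrt{\sigma\vartheta}$.

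The strictly lower part of $C$ is a sum of $E-1$ matrices, one for each dyadic length. Each consists of blocks $F_{\mathcal I'}F_{\mathcal I}^\top$, where $\mathcal I$ and $\mathcal I'$ are left and right siblings of that length, and $\mathcal I'$ is truncated at $N$.

If $\mathcal I'$ is nonempty, then $\mathcal I$ passed (6) with some projection $\Pi$. The later rows $F_{\mathcal I'}$ lie in the range of that projection. Therefore, for $j<J$,

$$\|F_{\mathcal I'}F_{\mathcal I}^\top y^j_{\mathcal I}\|^2=\|F_{\mathcal I'}\Pi F_{\mathcal I}^\top y^j_{\mathcal I}\|^2\le\sigma\vartheta\|y^j_{\mathcal I}\|^2.$$

Intervals of one length are disjoint, so $\|Cy^j\|\le E\sqrt{\sigma\vartheta}\,\|y^j\|$. Iterating and using (11) gives $\|C^JF\|\le\chi^J\sqrt\sigma$, where $\chi=2E\sqrt{\sigma\vartheta}$.

Let $x=Fz$, where $z$ is a top right singular vector of $F$. Then $\|x\|=\sqrt\sigma$ and $\|C^Jx\|\le\chi^J\|x\|$. Moreover $C+C^\top\succeq FF^\top$, so $x^\top Cx\ge\sigma\|x\|^2/2$. Lemma 5 yields $\sigma/2\le22JE\sqrt{\sigma\vartheta}$, that is, $\sigma\le\Gamma\vartheta$. ∎

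**Number of probes.** At most $3L/a$ levels are reached. Label a probe by its block, its level and its number within that level. Each block has at most $(3L/a)(4\omega a+1)\le4k$ possible labels.

At any time there are at most $m+(3L/a)\,4\omega a(1+\ln m)\le m+3k$ probes. Each stores one running sum for every $j<J$ and every dyadic length. This proves the memory claim.

**Validity.** Draw the vector $\xi$ of every label in advance. Fix a label and $N\le T$. Condition on all other random vectors and on the adversary's randomness.

Consider a modified run in which all tests of this probe are declared passed. The probe can still be spent in step 1, which does not use $\xi$. The gradients and residuals of the modified run are therefore independent of $\xi$. In particular, if the probe receives $N$ residuals in that run, their matrix $C^JF$ is fixed.

For a fixed unit vector $z$ we have $\Pr(|z^\top\xi|<x)\le x\sqrt b$. Taking $z$ to be a top right singular vector of $C^JF$ shows that (11) fails with probability at most $2^{-J}\sqrt b$. By a union bound over the at most $4mkT$ choices, with probability at least $1-\delta$ it holds for all of them.

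If a probe receives $N$ residuals in the actual run, it has passed all earlier tests. The actual and modified runs thus coincide up to that moment, and Lemma 6 applies.

For any block and level, the latest residual of that level was given to a probe that had also received all earlier residuals of the level. So, for a block now at level $\ell$,

$$S^{(i)}\preceq\Gamma\sum_{\ell'\le\ell}a\zeta_{\ell'}I\preceq\Gamma\zeta_{\ell+1}I.$$

Lemma 4 gives validity.

**Competitiveness.** Fix $V$ and $s\ge\epsilon$, and let $\mathcal S=\{i:\lambda^{(i)}(V)>s\}$.

A witness of a block outside $\mathcal S$ has $\|P_V^\perp w\|^2\le s$ and $\gamma\|w\|^2\le\epsilon\le s$. Its vote uses $v=\alpha w$ with $\alpha^2\le1/q$, and so has excess at least $(a\zeta_\ell-2s)/q$. If the block completes a level with $a\zeta_\ell\ge4s$, its excess there is at least $a\zeta_\ell/2=\zeta_\ell/(8h)$.

Let $\ell_0$ be the first level with $a\zeta_{\ell_0}\ge4s$, and apply Lemma 3 with $\ell_j=\ell_0+j$. All but $2|\mathcal S|$ blocks are below level $\ell_0+h$. For these blocks,

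$$\rho^{(i)}\le\Gamma\zeta_{\ell_0+h}\le16hs(1+a)^{h+1}\Gamma\le27h\Gamma s.$$

This is (5), and the bound on the rank is Lemma 1. ∎

### 5.5 Proof of Corollary 1

Fix $V$ and put $z_j=\max\{\epsilon,\nu_{[j]}(V)\}^{1/2}$. The rearrangement inequality and (4) give

$$\sum_i(\rho^{(i)})^{1/2}\|u^{(i)}\|^2\le\sqrt\Lambda\sum_jz_{\lceil j/2\rceil}\|u\|_{[j]}^2\le2\sqrt\Lambda\sum_jz_j\|u\|_{[j]}^2.$$

Theorem 1 now yields the first claim.

For the second claim, bound the same sum by $D^2\rho_{[1]}^{1/2}$ and use (4) with $j=1$. In $\mathcal A(u)$, use $\sum_i(u^{(i)})^\top(H^{(i)})^{1/2}u^{(i)}\le D^2\sum_i\mathrm{Tr}((H^{(i)})^{1/2})$. ∎

### 5.6 Proofs of Propositions 1 and 2

**Proposition 1.** Divide $pd$ orthonormal vectors into $d$ classes of $p$ vectors each. Put $s_j=\epsilon(3\Lambda)^{d+1-j}$. For each vector $x$ in class $j$, give the gradient $\sqrt{s_j}\,x$ to $9^{j-1}$ blocks of its own. This uses at most $m$ blocks, and the rest receive zero. All $H^{(i)}$ have rank at most one, so $\tau=\lambda$.

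Apply (5) with $V$ equal to class $j$ and $s=s_{j+1}$. Only blocks of earlier classes are counted on the right, and there are fewer than $p9^{j-1}/8$ of them. Hence at least $3p/4$ vectors $x$ of class $j$ belong to some block with $\rho^{(i)}\le\Lambda s_{j+1}=s_j/3$.

We may take $B$ orthonormal. For such a vector $x$ we have $s_j\|P_B^\perp x\|^2\le\rho^{(i)}$, and so $\|B^\top x\|^2\ge2/3$. Summing over all classes gives $\|B\|_F^2\ge pd/2$. ∎

**Proposition 2.** Identify $(2k)^d$ blocks with the leaves of a complete $2k$-ary tree of depth $d$, and start at the root. In round $t\le d$, assign $2k$ unused coordinate vectors to the children of the current node. Every block below a child receives that child's vector, and all other blocks receive zero.

Since $B_t$ has at most $k$ columns, one of these vectors $x$ has $\|P_{B_t}^\perp x\|^2\ge1/2$. Move to its child. Evaluate (7) on the unit vector in the direction of $P_{B_t}^\perp x$. This gives $\rho_t^{(i)}\ge\rho_{t-1}^{(i)}+1/2$ for every block below that child. The final leaf therefore has $\rho^{(i)}\ge d/2$.

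Let $V$ contain the $d$ selected vectors. Each block receives at most one vector that was not selected, so $\tau^{(i)}(V)\le1$. ∎

### 5.7 The Example of Section 2.4

**The algorithm of [1].** It takes the top $k$ eigenvectors of the sum of the squared block matrices. By induction on $t$, this sum has eigenvalue $t^2$ on each large direction, and its only other nonzero eigenvalue is $(m-k)\alpha^4<1$. The basis therefore consists of the large directions. All coefficient matrices are singular, so nothing is subtracted from them. Each small block accumulates $\rho^{(i)}=\alpha^2T$, and its quality indicator is zero.

**Pooled and separate sketches.** We have $\sigma_{k+1}(\sum_iH^{(i)})\ge\alpha^2T/p$, and $\sigma_p(H^{(i)})=\alpha^2T/p$ for each small block. These eigenvalues are lower bounds on the respective corrections.

**The hindsight minimizer.** The large directions $x_1,\dots,x_k$ achieve cost at most $m\alpha\sqrt T=\sqrt T/2$. So the minimizer $B$ satisfies $\sum_j\|P_B^\perp x_j\|\le1/2$. Every column $x$ of $V$ then has

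$$\|B^\top x\|^2\le k-\sum_j\|B^\top x_j\|^2\le1/4.$$

Hence $\lambda^{(i)}(B)\ge3\alpha^2T/(4p)$ for every small block.

**Algorithm 1.** Apply (5) with $V$ and $s=\epsilon$. At most $2k$ blocks have $\rho^{(i)}>5h\alpha^2$. Any small block among them has $\rho^{(i)}\le\alpha^2(T+1)$ by Theorem 2, which gives the stated coefficient of $1/\eta$.
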